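\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\trans}{^{\top}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Wset}{\mathcal{W}}
\newcommand{\uc}{\underline{c}}
\newcommand{\eqdef}{\vcentcolon=}

\title{\bfseries Lifted Simulation-Error Minimization:\\
A Short Proof of the Horizon-Uniform\\ Polyak--{\L}ojasiewicz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Donati and Lagoa showed that simulation-error minimization, once lifted with
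free states and per-step corrections, satisfies a Polyak--{\L}ojasiewicz
inequality whose constant is the same for every record length. We give a
shorter proof, with the same hypotheses and the same constant. The two block
rows of the eigenvalue equation of the tangent kernel give two lower bounds on
one inner product. If the eigenvalue is too small, the product of these bounds
violates the Cauchy--Schwarz inequality. No auxiliary parameter has to be
introduced or tuned. The same two bounds also give the optimal
horizon-uniform constant.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A dynamical model intended for prediction over many steps is naturally fitted
by comparing its free-run output with the data. The resulting cost is hard to
minimize on long records, because it contains the model composed with itself
once per sample~\cite{ribeiro}. Multiple shooting shortens these compositions
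by treating intermediate states as unknowns~\cite{bock,ribeiro}. A convergence
rate for gradient descent requires more, for instance a
Polyak--{\L}ojasiewicz (PL) inequality~\cite{polyak,karimi}. For a
least-squares cost with residual Jacobian $J$, such an inequality follows from
a lower bound on the spectrum of the tangent kernel $JJ\trans$~\cite{liu}.

Several bounds of this kind are known. When only the states are free, the
squared residual of the dynamics satisfies a PL inequality, but its constant
decays exponentially with the horizon for expanding
systems~\cite{gonzalez}. Adding a slack variable to every residual makes any
differentiable least-squares cost PL~\cite{crane}. In dynamic optimization,
uniform controllability and bounded system matrices keep the constraint
Jacobian uniformly far from rank deficiency~\cite{shin}. Donati and
Lagoa~\cite{donati} free the states and add slacks, called corrections, to the
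dynamic residuals only. Their main theorem~\cite[Theorem~1]{donati} gives an
explicit PL constant that involves neither the horizon nor any stability
property. Their proof, the only one we know of, is elementary. It estimates
the quadratic form of the kernel at an arbitrary vector, splits the cross term
by Young's inequality with a free parameter, and tunes that parameter so that
the resulting negative term can be absorbed.

This paper removes the splitting, the absorption and the tuning. At an
eigenvector, each of the two block rows of the kernel gives the cross term
exactly, and it suffices to multiply the two expressions. The device is
classical. Multiplying two rows of an eigenvalue equation is the argument
behind the ovals of Cassini of Ostrowski and Brauer~\cite{ostrowski,brauer},
extended to block matrices in~\cite{feingold}. Testing each block row against
its own component of the eigenvector is the idea behind the quadratic
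numerical range~\cite{langer}. Our contribution is to apply these ideas to the
lifted kernel, where they give both the theorem and its best constant. The
proofs below use no result from the cited works.

\paragraph{Outline.}
Section~\ref{sec:formulation} recalls the lifted problem.
Section~\ref{sec:geometry} contains the complete proof of the theorem.
Section~\ref{sec:optimal}, which is not needed for that proof, identifies the
optimal constant, and Section~\ref{sec:conclusions} concludes.

\paragraph{Notation.}
Vectors carry the Euclidean norm and matrices the spectral norm. We write
$\sigma_{\min}$ for the least singular value, $\lmin$ for the least eigenvalue
of a symmetric matrix, and $M\succeq M'$ when $M-M'$ is positive semidefinite.
A list $(v_1,\dots,v_N)$ of vectors denotes the column obtained by stacking
them.

\section{Problem formulation}
\label{sec:formulation}

The setting is that of~\cite{donati}. Consider a model
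$x_{k+1}=f(x_k,\theta)$, $y_k=g(x_k)$, with $x_k\in\R^{n_x}$,
$y_k\in\R^{n_y}$ and $\theta\in\R^{n_\theta}$, and an arbitrary record
$y_1,\dots,y_N$. The unknown $w=(\theta,x_0,z,d)\in\R^p$ consists of the
parameter, the initial state, the lifted states $z=(z_1,\dots,z_N)$ and the
corrections $d=(d_1,\dots,d_N)$, where $z_k,d_k\in\R^{n_x}$. With
$z_0\eqdef x_0$, the residuals are
\[
  e_k\eqdef z_k-f(z_{k-1},\theta)-d_k,\qquad
  s_k\eqdef y_k-g(z_k),\qquad k=1,\dots,N.
\]
Stack them as $r\eqdef(e,s)$. The \emph{fit loss}, the \emph{residual
Jacobian} and the \emph{tangent kernel} are
\[
  L_0\eqdef\norm{r}^2,\qquad J\eqdef\partial_w r,\qquad K\eqdef JJ\trans .
\]
The hypotheses concern a set $\Wset\subseteq\R^p$ and the one-step Jacobians
$A_k\eqdef\partial_xf(z_{k-1},\theta)$ and $C_k\eqdef\partial_xg(z_k)$.

\begin{assumption}[One-step bounds]\label{ass:main}
The maps $f$ and $g$ are of class $C^1$, $n_y\le n_x$, and there are constants
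$\bar a\ge0$ and $\uc>0$ with $\norm{A_k}\le\bar a$ and
$\sigma_{\min}(C_k)\ge\uc$ for all $k=1,\dots,N$ and all $w\in\Wset$.
\end{assumption}

These are Assumptions~1--3 of~\cite{donati}, without the local Lipschitz
continuity of the Jacobians, which plays no role in the theorem.

\section{Optimization geometry}
\label{sec:geometry}

\subsection{The kernel in block form}

Fix $w\in\Wset$ and group the unknowns as $(\theta,x_0)$, $z$, $d$.
Differentiating the residuals gives
\begin{equation}
  J=\begin{bmatrix}E&D&-I\\0&-G&0\end{bmatrix},
  \qquad
  K=\begin{bmatrix}I+EE\trans+DD\trans&-DG\trans\\-GD\trans&GG\trans\end{bmatrix},
  \label{eq:blocks}
\end{equation}
where $E\eqdef\partial_{(\theta,x_0)}e$,
$G\eqdef\operatorname{blkdiag}(C_1,\dots,C_N)$ and
$Dv\eqdef v-(0,A_2v_1,\dots,A_Nv_{N-1})$. The subtracted vector has norm at
most $\bar a\norm v$, and $C_kC_k\trans\succeq\uc^2I$ for each $k$. Hence
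\begin{equation}
  \norm{D}^2\le\Omega\eqdef(1+\bar a)^2,
  \qquad GG\trans\succeq\uc^2I .
  \label{eq:bounds}
\end{equation}

\subsection{The horizon-uniform PL inequality}

The two bounds \eqref{eq:bounds} are all that is needed to exclude small
eigenvalues of $K$.

\begin{theorem}[Horizon-uniform PL; Donati and Lagoa]\label{thm:pl}
Under Assumption~\ref{ass:main}, every $w\in\Wset$ satisfies
\[
  \lmin\big(K(w)\big)\ge\frac\mu2
  \quad\text{and}\quad
  \tfrac12\norm{\nabla L_0(w)}^2\ge\mu L_0(w),
  \qquad
  \mu\eqdef\min\left\{\frac{2(\Omega+1)}{2\Omega+1},\
                      \frac{\uc^2}{\Omega+1}\right\}.
\]
\end{theorem}

\begin{proof}
Let $Ku=\lambda u$ with $u=(u_e,u_s)$ and $0\le\lambda<\mu/2<1$; we show that
$u=0$. Put $\xi\eqdef D\trans u_e$ and $\zeta\eqdef G\trans u_s$. Multiplying
the first block row of $Ku=\lambda u$ by $u_e\trans$ and the second by
$u_s\trans$, and then using \eqref{eq:bounds}, we get
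\begin{alignat}{2}
  \xi\trans\zeta&=\norm\xi^2+(1-\lambda)\norm{u_e}^2+\norm{E\trans u_e}^2
   &&\ \ge\ \Big(1+\frac{1-\lambda}{\Omega}\Big)\norm\xi^2,
  \label{eq:row1}\\
  \xi\trans\zeta&=\norm\zeta^2-\lambda\norm{u_s}^2
   &&\ \ge\ \Big(1-\frac{\lambda}{\uc^2}\Big)\norm\zeta^2 .
  \label{eq:row2}
\end{alignat}
By the two branches of $\mu$, the two factors on the right exceed
$\frac{2\Omega+2}{2\Omega+1}$ and $\frac{2\Omega+1}{2\Omega+2}$, respectively,
so their product exceeds $1$. The product of \eqref{eq:row1} and
\eqref{eq:row2} therefore contradicts the Cauchy--Schwarz inequality unless
$\xi\trans\zeta=0$. Then \eqref{eq:row1} gives $u_e=0$, and \eqref{eq:row2}
gives $\zeta=0$, hence $u_s=0$ by \eqref{eq:bounds}.

Since $K\succeq0$, this proves $\lmin(K)\ge\mu/2$. Finally,
$\nabla L_0=2J\trans r$, so
$\tfrac12\norm{\nabla L_0}^2=2r\trans Kr\ge\mu L_0$.
\end{proof}

\begin{remark}[Comparison with the original proof]\label{rem:compare}
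The block form of $J$, the bounds \eqref{eq:bounds} and the last line of the
proof are shared with~\cite{donati}. The difference lies in the spectral
estimate. There, $\norm{\xi-\zeta}^2$ is bounded below by
$(1-1/\varepsilon)\norm\xi^2+(1-\varepsilon)\norm\zeta^2$, the negative term
is absorbed by the correction columns, and a suitable $\varepsilon$ has to be
found. Here nothing is chosen: \eqref{eq:row1} and \eqref{eq:row2} hold for
every eigenvalue $\lambda<1$, and the formula for $\mu$ enters only when it is
substituted into them. The value $\varepsilon=\frac{2\Omega+1}{2\Omega+2}$
selected in~\cite{donati} appears as the outcome of this substitution.
\end{remark}

\section{The optimal constant}
\label{sec:optimal}

The argument continues to work until the product of its two factors drops to
$1$. This happens at the smaller eigenvalue of
\[
  K_\star\eqdef
  \begin{bmatrix}1+\Omega&-(1+\bar a)\uc\\-(1+\bar a)\uc&\uc^2\end{bmatrix},
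\]
and the following proposition shows that no argument can go further.

\begin{proposition}[Best horizon-uniform constant]\label{prop:sharp}
Let
\[
  \mu_\star\eqdef2\lmin(K_\star)
  =1+\Omega+\uc^2-\sqrt{(1+\Omega+\uc^2)^2-4\uc^2}.
\]
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:pl} holds with $\mu_\star$ in place of $\mu$.
\item[(ii)] For every $\bar a\ge0$ and $\uc>0$, there is a scalar linear model
satisfying Assumption~\ref{ass:main} on $\R^p$ for which both conclusions of
Theorem~\ref{thm:pl} fail, for any fixed constant larger than $\mu_\star$,
once $N$ is large enough.
\item[(iii)] One has $\mu\le\mu_\star<2\mu$, and $\mu=\mu_\star$ exactly when
the two branches of $\mu$ coincide.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

\begin{remark}[Size of the improvement]
For the expanding synthetic benchmark of~\cite{donati}, that paper reports
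$\uc=1$ and $\bar a\approx1.56$ at the true trajectory, and
$\lmin(K)\approx0.123$ at $N=20$. These values give $\mu/2\approx0.066$ and
$\mu_\star/2\approx0.119$. The optimal constant thus closes most of the gap
between the bound and the computed eigenvalue.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

The horizon-uniform PL inequality for the lifted fit loss follows from
multiplying the two block rows of an eigenvalue equation
(Theorem~\ref{thm:pl}). The same computation gives the best constant that
depends on $(\bar a,\uc)$ alone, and the constant of~\cite{donati} is within a
factor two of it (Proposition~\ref{prop:sharp}). Any further improvement must
therefore use more about the model than these two one-step bounds. The results
of~\cite{donati} on selecting the physical parameter among the exact fits
address a separate question and have not been revisited here.

\appendix
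\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
Write $\lambda_\star\eqdef\mu_\star/2$. The matrix $K_\star$ is positive
definite with determinant $\uc^2$. Its off-diagonal entry is nonzero, so its
larger eigenvalue strictly exceeds both diagonal entries. Hence
\begin{equation}
  0<\lambda_\star<\min\Big\{1,\ \frac{\uc^2}{1+\Omega}\Big\}\le\mu .
  \label{eq:lstar}
\end{equation}
The product of the factors in \eqref{eq:row1} and \eqref{eq:row2} is
\[
  \varphi(\lambda)\eqdef
  \Big(1+\frac{1-\lambda}{\Omega}\Big)\Big(1-\frac{\lambda}{\uc^2}\Big)
  =1+\frac{\det(K_\star-\lambda I)}{\Omega\,\uc^2}.
\]
On the interval $[0,\min\{1,\uc^2\})$, which contains $\lambda_\star$ and
$\mu/2$, both factors are positive and strictly decreasing. So $\varphi$ is
strictly decreasing there, and $\varphi(\lambda_\star)=1$.

(i) If $0\le\lambda<\lambda_\star$, then $\lambda<1$, both factors are
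positive and $\varphi(\lambda)>1$. The proof of Theorem~\ref{thm:pl} uses
nothing else about $\lambda$, so it applies with $\mu_\star$ in place of
$\mu$.

(ii) Take $n_x=n_y=1$, $f(x,\theta)=-\bar ax$ and $g(x)=\uc x$. Let
$(\alpha,\beta)$ be a unit eigenvector of $K_\star$ for $\lambda_\star$, so
that $\alpha^2+\big((1+\bar a)\alpha-\uc\beta\big)^2=\lambda_\star$. Let
$u_e=(\alpha,\dots,\alpha)$ and $u_s=(\beta,\dots,\beta)$, so that
$\norm u^2=N$. The entries of $J\trans u$ are $0$ for $\theta$,
$\bar a\alpha$ for $x_0$, $(1+\bar a)\alpha-\uc\beta$ for each of
$z_1,\dots,z_{N-1}$, $\alpha-\uc\beta$ for $z_N$, and $-\alpha$ for each
$d_k$. Therefore
\[
  \lmin(K)\le\frac{u\trans Ku}{\norm u^2}
  =\frac{(N-1)\lambda_\star+(1+\bar a^2)\alpha^2+(\alpha-\uc\beta)^2}{N}
  \ \longrightarrow\ \lambda_\star\qquad(N\to\infty).
\]
Moreover, $r(w)=u$ for some $w$: fix $(\theta,x_0)$, choose $z$ so that
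$s=u_s$, and then choose $d$ so that $e=u_e$. At this point,
$\tfrac12\norm{\nabla L_0}^2/L_0=2u\trans Ku/\norm u^2$, which tends to
$\mu_\star$.

(iii) The bound $\mu_\star<2\mu$ is contained in \eqref{eq:lstar}. At
$\lambda=\mu/2$, the two factors are at least $\frac{2\Omega+2}{2\Omega+1}$
and $\frac{2\Omega+1}{2\Omega+2}$, each with equality exactly when $\mu$
equals the corresponding branch. Thus
$\varphi(\mu/2)\ge1=\varphi(\lambda_\star)$, with equality exactly when the
branches coincide, and the strict monotonicity of $\varphi$ gives the claim.
\end{proof}

\end{document}
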